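# On Regression with Exactly k Mutual Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mutual Nearest Neighbors (MNN) estimate gives each point a list of $k$ candidates and retains a random number of them. We ask what happens when the lists are instead lengthened until each point has $k$ mutual neighbors, or runs out of candidates. This determines a unique estimate. We prove that it is universally consistent for a continuous symmetric dissimilarity $c$ if and only if $c(x,x')>\min\{c(x,x),c(x',x')\}$ for all $x\ne x'$. This covers every separable metric space, as well as maximum inner product search. In dimension $d\ge3$, the estimate attains the minimax rate with no doubling assumption. Finally, for a low-dimensional signal observed in concentrated noise of varying amplitude, it is consistent uniformly in the ambient dimension. In the same model, hubs can force the $k$NN, MNN and nearest prototype rules to use exponentially many observations.

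**Keywords:** nonparametric regression, mutual nearest neighbors, hubs, stable matching, concentration of measure

## 1. Introduction

Consider a random pair $(X,Y)$ with values in $\mathcal X\times\mathbb R$, where $\mathcal X$ is a Polish space, and a sample $\mathcal D_n$ of independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$. We wish to estimate $m(x)=\mathbb E[Y|X=x]$. When $\mathbb EY^2<\infty$, the risk of an estimate $m_n$ is $\mathbb E[m_n(X)-m(X)]^2$, and we write $\sigma^2=\mathbb E\,\mathbb V[Y|X]$ for the mean conditional variance.

Proximity is measured by a continuous symmetric function $c:\mathcal X^2\to\mathbb R$, for example a metric. Put $(X_0,Y_0)=(X,Y)$ and $c_{ij}=c(X_i,X_j)$. We order the pairs of distinct indices in $\{0,\dots,n\}$ by increasing $c_{ij}$. Ties are broken by increasing $U_i+U_j$, where the $U_i$ are i.i.d. uniform on $[0,1]$ and independent of the data. Each point thus ranks the $n$ others.

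Given $K=(K_0,\dots,K_n)\in\{1,\dots,n\}^{n+1}$, let $G(K)$ be the graph joining $i$ and $j$ when $j$ is among the $K_i$ nearest neighbors of $i$ and $i$ is among the $K_j$ nearest neighbors of $j$. For $1\le k\le n$, the MNN estimate of Guyader and Hengartner (2013) averages the responses over the neighbors of $0$ in $G(k,\dots,k)$. The number of these neighbors is random and may vanish. Those authors control it through a doubling condition on the law $\mu$ of $X$.

We ask whether one should prescribe the number of mutual neighbors rather than the number of candidates. Call $K$ *balanced* if each vertex $i$ of $G(K)$ either has degree $k$, or has smaller degree and $K_i=n$. Balanced vectors exist and all give the same graph $G$ (Lemma 1). Writing $\sim$ for adjacency in $G$, we define the *balanced MNN estimate* by

$$m_n(X)=\frac1k\sum_{i\sim0}Y_i. \tag{1}$$

Like MNN, this estimate uses only rankings and has $k$ as its only parameter. It is more expensive: once the sample pairs are sorted, the direct construction of $G$ takes $O(n^2)$ operations per query.

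The graph $G$ is known in another setting. It is the stable multi-matching, whose percolation properties on Poisson points were studied by Deijfen et al. (2012). Other regular graphs, obtained by optimal $b$-matching, have been used for classification (Huang and Jebara, 2007), and Ozaki et al. (2011) compared them experimentally with mutual neighbor graphs. We know of no statistical analysis of (1).

Our motivation comes from hubs, the points that occur in many neighbor lists (Radovanović et al., 2010). Guyader and Hengartner suggested that mutuality might protect an estimate from them. There are two settings in which such protection is needed.

The first is that of general metric spaces. In a complete separable space, the $k$NN classifier is universally consistent exactly when the space has sigma-finite Nagata dimension (Pestov, 2025). Even this does not suffice for unbounded responses (Györfi et al., 2026). Consistency in all separable metric spaces has been obtained with Voronoi partitions, through OptiNet (Hanneke et al., 2021) and Proto-NN (Györfi and Weiss, 2021).

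The second is that of high-dimensional noise of varying amplitude, where the least noisy observations become everybody's nearest neighbors (Hall et al., 2005). Landa et al. (2021) showed that doubly stochastic scaling removes this distortion from a Gaussian kernel matrix when $n$ is fixed and the dimension grows. See also Li et al. (2025) on recovering the distances themselves.

The balanced estimate handles both settings. Section 2 characterizes the dissimilarities for which it is universally consistent, and Section 3 gives rates. Section 4 establishes consistency in the noise model with no relation imposed between sample size and dimension. It also shows that MNN, $k$NN, OptiNet and Proto-NN all lack this property. All our convergence results are in mean; almost sure convergence is not addressed.

## 2. Consistency

We start with a description of $G$, which is a finite form of Proposition 2.2 in Deijfen et al. (2012).

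**Lemma 1** *Balanced vectors exist, and each of them yields the following graph $G$: scan the pairs in order, and accept a pair as an edge if both endpoints have fewer than $k$ edges so far. Moreover, $G$ contains $G(k,\dots,k)$.*

Let $M_i$ be the degree of $i$. Set $R_i=\max_{j\sim i}c_{ij}$ if $M_i=k$, and $R_i=\infty$ otherwise. Then

$$i\sim j\ \Longrightarrow\ c_{ij}\le\min(R_i,R_j). \tag{2}$$

A vertex with $R_i>t$ still has fewer than $k$ edges after all pairs with $c\le t$ have been scanned. Two such vertices are therefore adjacent as soon as $c_{ij}\le t$. Consequently, for every set $A$ of vertices,

$$R_i>t\text{ for all }i\in A\ \Longrightarrow\ \#\{i\in A\setminus\{j\}:c_{ij}\le t\}<k\ \text{ for all }j\in A. \tag{3}$$

For $k=1$, this is an argument of Holroyd et al. (2009). Taking $t=\max c_{ij}$ shows that at most $k$ vertices have degree less than $k$. By exchangeability, $\mathbb P(M_0<k)\le k/n$.

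Next, write $V_i=(X_i,Y_i)$ and define a subprobability measure $\pi_n$ by

$$\int\varphi\,d\pi_n=\frac1k\,\mathbb E\sum_{i\sim0}\varphi(V_0,V_i).$$

Under $\pi_n$, primed variables refer to the second endpoint. Exchanging the indices $0$ and $i$, as in Stone (1977), shows that $\pi_n$ is symmetric. Hence, for $f\ge0$,

$$\mathbb E\Big[\frac1k\sum_{i\sim0}f(V_i)\Big]=\mathbb E\Big[\frac{M_0}k f(V_0)\Big]\le\mathbb Ef(V_0). \tag{4}$$

Thus Stone's domination condition holds with constant $1$, in any space.

Given the $X_i$ and $U_i$, the graph is fixed and the residuals $Y_i-m(X_i)$ are independent and centered. When $\mathbb EY^2<\infty$, (4) therefore gives

$$\mathbb E[m_n(X)-m(X)]^2=\frac{\mathbb E\big[M_0\mathbb V[Y|X]\big]}{k^2}+B_n\le\frac{\sigma^2}k+B_n, \tag{5}$$

where $B_n=\mathbb E[k^{-1}\sum_{i\sim0}m(X_i)-m(X)]^2$. Complete the sum with $k-M_0$ zeros and apply Jensen's inequality to get

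$$B_n\le\int(m(x)-m(x'))^2d\pi_n+\mathbb E\big[m(X)^2\mathbf 1_{\{M_0<k\}}\big]. \tag{6}$$

Our first theorem says that universal consistency can be decided on two-point distributions.

**Theorem 1** *The following statements are equivalent.*

(i) *For all $x\neq x'$, $\ c(x,x')>\min\{c(x,x),c(x',x')\}$.*

(ii) *Whenever $p\ge1$, $\mathbb E|Y|^p<\infty$, $k\to\infty$ and $k/n\to0$, one has $\mathbb E|m_n(X)-m(X)|^p\to0$.*

(iii) *For some sequence with $k\to\infty$ and $k/n\to0$, the risk tends to $0$ for every law of $(X,Y)$ carried by two points.*

*If (i) holds, $\mathbb EY^2<\infty$ and $k$ is fixed, then the risk tends to $\sigma^2/k$.*

Every metric satisfies (i). By passing to the completion, we obtain universal consistency in every separable metric space, under the same conditions on $k$ as for $k$NN in $\mathbb R^d$.

Condition (i) does not even require a point to be its own best match. It holds for $c(x,x')=-\langle x,x'\rangle$ on a separable Hilbert space, since $2\langle x,x'\rangle<\|x\|^2+\|x'\|^2$ for $x\ne x'$. With this dissimilarity, $k$NN already fails on $\{1,2\}\subset\mathbb R$, where every query selects observations located at $2$.

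For $k=1$ and $Y\in\{0,1\}$, the last assertion gives the limit of Cover and Hart (1967),

$$\mathbb P(m_n(X)\ne Y)\to2\,\mathbb E[m(X)(1-m(X))],$$

in every separable metric space. For the ordinary 1NN rule, this fails in every complete separable space that is not sigma-finite dimensional (Pestov, 2025).

## 3. Rates of Convergence

In this section $c$ is a metric. For $0<v\le1$, put

$$\psi_1(v)=2v,\qquad\psi_2(v)=v\Big(1+\log\frac1v\Big),\qquad\psi_d(v)=\frac d{d-2}\,v^{2/d}\quad(d\ge3).$$

**Theorem 2** *Assume that, for every $0<r\le\Delta$, the support of $\mu$ can be covered by at most $(\Delta/r)^d$ sets of diameter at most $r$. Assume also that $\sigma^2<\infty$ and that, on this support, $m$ is $C$-Lipschitz and $|m|\le L$. Then*

$$\mathbb E[m_n(X)-m(X)]^2\le\frac{\sigma^2}k+C^2\Delta^2\,\psi_d\Big(\frac kn\Big)+\frac{L^2k}n.$$

For a subset of a ball of radius $\rho$ in $\mathbb R^d$, the usual volume bound allows $\Delta=6\rho$. Substitution gives the next result.

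**Corollary 1** *In this case, if $d\ge3$, $\sigma>0$ and $k=\lceil(\sigma/(\rho C))^{2d/(d+2)}n^{2/(d+2)}\rceil$, then*

$$\mathbb E[m_n(X)-m(X)]^2\le(109+o(1))\left(\frac{(\rho C)^d\sigma^2}n\right)^{2/(d+2)}.$$

This is the minimax order, which $k$NN also attains (Györfi et al., 2002). For MNN, the variance bound of Guyader and Hengartner is $2\sup_x\mathbb V[Y|X=x]/(kp)$, where $p$ is the doubling constant of $\mu$. This constant may be zero, and it is at most $2^{-d}$ whenever $\mu$ has a density. Balancing removes it. For $d=2$, on the other hand, our bias bound has a logarithmic factor that theirs does not.

## 4. Consistency in High Dimension

Fix $d\ge1$. For $D\ge d$, identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$, and let $P$ be the projection onto them. We observe

$$X=Z+S\xi\in\mathbb R^D, \tag{7}$$

where $Z\in\mathbb R^d$, $S\ge0$, and $\xi$ is independent of $(Z,S,Y)$. The amplitude $S$ may depend on $Z$ and $Y$ in any way. Put $T=(Z,S)$ and $g(T)=\mathbb E[Y|T]$. The estimate is still (1), with $c(x,x')=\|x-x'\|^2$, and it uses no knowledge of the model.

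Say that $\xi$, with law $\nu$, is *$(\tau,\delta)$-concentrated* if

- any two Borel sets of $\nu$-measure greater than $\delta$ are at distance less than $\tau$;
- with probability at least $1-\delta$, both $|\,\|\xi\|-1|\le\tau$ and $\|P\xi\|\le\tau$.

A family of noises, one for each $D\ge d$, is *concentrating* if, for all $\tau,\delta>0$, its members are $(\tau,\delta)$-concentrated for large $D$. Examples are the uniform laws on the unit spheres, and centered Gaussian laws whose covariances have trace $1$ and largest eigenvalue tending to $0$ (Ledoux, 2001).

**Theorem 3** *Consider model (7).*

(i) *For every concentrating family and every law of $(Z,S,Y)$ with $\mathbb EY^2<\infty$, if $k\to\infty$ and $k/n\to0$, then*

$$\sup_{D\ge d}\ \mathbb E[m_n(X)-m(X)]^2\to0.$$

(ii) *Assume that $\mathbb EY^2<\infty$, $\|Z\|\le1$ and $S\le1$, and that $g$ is $C$-Lipschitz with $|g|\le L$ on the support of $T$. If $\xi$ is $(\tau,\varepsilon^7/100)$-concentrated for some $0<\varepsilon\le1/4$, then*

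$$\mathbb E[m_n(X)-m(X)]^2\le\frac{\sigma^2}k+\frac{L^2k}n+\Lambda C^2\left[\Big(\frac kn+\varepsilon\Big)^{2/(d+2)}+\tau\right].$$

Here and below, $\Lambda$ denotes a constant depending only on $d$, whose value may change.

Suppose that $\xi$ is centered Gaussian, with covariance of trace $1$ and largest eigenvalue $\lambda\le1/2$. Every 1-Lipschitz function of $\xi$ has variance at most $\lambda$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda)}$. Apply this to $\|\xi\|$, to $\|P\xi\|$ and to distances from sets. It follows that $\xi$ is $(\Lambda\sqrt{\lambda\log(4/\delta)},\delta)$-concentrated for every $\delta\in(0,1)$. We may then take $\varepsilon=\lambda^{d+2}$.

**Corollary 2** *For this Gaussian noise, $(Z,S,Y)$ as in (ii) and $k=\lceil n^{2/(d+4)}\rceil$,*

$$\mathbb E[m_n(X)-m(X)]^2\le\Lambda(\sigma^2+L^2+C^2)\left(n^{-2/(d+4)}+\sqrt{\lambda\log(1/\lambda)}\right).$$

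For white noise, $\lambda=1/D$. The next example satisfies the assumptions of Theorem 3 and shows that balancing is essential.

**Proposition 1** *Let $Z=0$, let $S$ be uniform on $\{1/3,2/3,1\}$, let $\xi$ be uniform on the unit sphere, and let $Y=|3S-2|$. Put $\beta=n(n+1)e^{-D/72}$.*

(i) *Any estimate that depends on the query only through its ranking of the sample points has risk at least $2/9-\beta$.*

(ii) *The MNN estimate, with any $k$ chosen from $\mathcal D_n$ and the usual convention $0/0=0$, has risk at least $1/27-\beta$.*

Part (i) covers $k$NN and its rank-weighted variants, OptiNet, and Proto-NN with its prototypes counted in the sample. However they are tuned on the sample, these rules and MNN have risk bounded away from zero for large $D$ and $n\le e^{D/150}$. The balanced estimate reaches any prescribed accuracy with a sample size independent of $D$.

There is a simple heuristic for Theorem 3. When all the noise vectors are nearly orthogonal, $c_{ij}$ is close to $\|Z_i-Z_j\|^2+S_i^2+S_j^2$. As a function of $(T_i,T_j)$, this satisfies condition (i) of Theorem 1. However, once $\log n$ is of order $D$, the approximation fails precisely for neighboring points. The proof replaces it by a threshold property of concentrated measures, valid for all $n$ (Lemma 2).

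## 5. Proofs

Throughout this section, $N=n+1$.

### 5.1 Proof of Lemma 1

By induction along the order, the scan produces the only graph $G$ with the following property: a pair is an edge if and only if each endpoint lies on fewer than $k$ earlier edges.

Let $K_i$ be the rank of the last neighbor of $i$ if $M_i=k$, and let $K_i=n$ otherwise. Then $i$ lies on fewer than $k$ edges earlier than $\{i,j\}$ exactly when $j$ has rank at most $K_i$ for $i$. So $G=G(K)$ and $K$ is balanced. Since $K_i\ge k$, the graph $G$ contains $G(k,\dots,k)$.

Conversely, let $K$ be balanced. Each endpoint of an edge of $G(K)$ lies on fewer than $k$ earlier edges, since degrees are at most $k$. If $\{i,j\}$ is not an edge, then, say, $j$ has rank greater than $K_i$ for $i$. Thus $K_i<n$, so $i$ has $k$ edges, all earlier than $\{i,j\}$. Hence $G(K)=G$. ∎

### 5.2 Proof of Theorem 1

Assume (i) and $k/n\to0$. We first show that

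$$\int(\varphi(x)-\varphi(x'))^2d\pi_n\to0\qquad\text{for all }\varphi\in L_2(\mu). \tag{8}$$

By (4) and approximation, we may assume that $\varphi$ is bounded. Fix $\varepsilon>0$. Lusin's theorem provides a compact set $F$, with $\mu(F)\ge1-\varepsilon$, on which $\varphi$ is continuous. By (i) and compactness, there is $\delta>0$ such that, for $x,x'\in F$,

$$c(x,x')\le\min\{c(x,x),c(x',x')\}+\delta\ \Longrightarrow\ |\varphi(x)-\varphi(x')|<\varepsilon. \tag{9}$$

Partition $F$ into finitely many Borel cells $F_1,\dots,F_q$ such that $c$ oscillates by at most $\delta$ on each $F_l\times F_l$. Call $i$ *good* if $X_i\in F$ and $R_i\le c(X_i,X_i)+\delta$. By (3) with $t=\sup_{F_l\times F_l}c$, each cell contains at most $k$ vertices that are not good. Hence vertex $0$ fails to be good with probability at most $\varepsilon+qk/n$.

By (2), the implication (9) applies to every edge between good vertices. Using exchangeability for the second endpoint, we get

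$$\int(\varphi(x)-\varphi(x'))^2d\pi_n\le\varepsilon^2+8\|\varphi\|_\infty^2(\varepsilon+qk/n),$$

which proves (8).

Since $\mathbb P(M_0<k)\to0$, (5), (6) and (8) show that the risk is $\sigma^2/k+o(1)$ when $\mathbb EY^2<\infty$. This proves the assertion for fixed $k$, and (ii) for bounded $Y$. The linear maps $Y\mapsto m_n(X)$ and $Y\mapsto m(X)$ are contractions in $L_p$, by Jensen's inequality and (4). Truncating $Y$ therefore gives (ii) in general. Clearly (ii) implies (iii).

Suppose now that (i) fails. There are $x\ne x'$ with

$$t:=c(x,x')\le c(x,x)\le c(x',x').$$

Let $(X,Y)$ be uniform on $\{(x,1),(x',-1)\}$. If the three values are equal, $G$ depends only on the $U_i$. Then $m_n(X)$ is independent of $X$, and the risk is at least $1$.

Otherwise $t<c(x',x')$. Call a vertex *lonely* if it has no neighbor at its own location. If $0$ is lonely, then $|m_n(X)-m(X)|\ge1$. Every non-lonely vertex $l$ at $x'$ has $R_l>t$. Let $u$ be the $k$-th smallest $U_l$ among these vertices, or $u=1$ if there are fewer than $k$ of them.

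We claim that every vertex $j$ at $x$ with $U_j>u$ is lonely. Suppose that $j\sim i$ with $i$ at $x$. The $k$ pairs $\{i,l\}$, where $l$ is non-lonely at $x'$ and $U_l\le u$, all precede $\{i,j\}$. When such a pair is scanned, $l$ has fewer than $k$ edges because $R_l>t$. So does $i$, because it later accepts $j$. Thus $i$ has at least $k+1$ neighbors, which is impossible.

The number of lonely vertices is therefore at least

$$\#\{j:X_j=x,\ U_j>u\}+\#\{l:X_l=x',\ U_l\le u\}-k.$$

Whatever $u$ is, one of the two counts is at least its value at $u=1/2$. The law of large numbers and exchangeability give $\liminf\mathbb P(0\text{ is lonely})\ge1/4$ whenever $k/n\to0$. So (iii) fails. ∎

### 5.3 Proof of Theorem 2

By (3), a set of diameter at most $r$ contains at most $k$ vertices with $R_i>r$. By (2) and exchangeability,

$$\pi_n\{c(x,x')>r\}\le\mathbb P(R_0>r)\le\min\{1,(k/n)(\Delta/r)^d\},\qquad0<r\le\Delta.$$

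The support has diameter at most $\Delta$, and direct integration gives

$$\int_0^12h\min(1,vh^{-d})\,dh\le\psi_d(v). \tag{10}$$

Hence $\int c^2d\pi_n\le\Delta^2\psi_d(k/n)$, and the result follows from (5) and (6). ∎

### 5.4 Proof of Theorem 3

We now define $\pi_n$ with $V_i=(T_i,\xi_i,Y_i)$, for which (4) still holds. Since $m(X)=\mathbb E[g(T)|X]$, the risk is at most $\mathbb E[m_n(X)-g(T)]^2$. Repeating the derivation of (5) and (6), conditionally on the $(T_i,\xi_i,U_i)$, yields

$$\mathbb E[m_n(X)-m(X)]^2\le\frac{\sigma^2}k+\int(g(T)-g(T'))^2d\pi_n+\mathbb E\big[g(T)^2\mathbf 1_{\{M_0<k\}}\big]. \tag{11}$$

Here we used $\mathbb E\,\mathbb V[Y|T,\xi]\le\sigma^2$.

The main step is to find a noise distance $r$ below which $G$ has few edges, and just above which every large set of vertices contains close pairs.

**Lemma 2** *Let $k\le n/2$, $0<\varepsilon\le1/4$ and $\delta=\varepsilon^7/100$. If $\xi$ is $(\tau,\delta)$-concentrated, there is a deterministic $r\ge0$ such that:*

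(a) *$\pi_n\{\|\xi-\xi'\|<r\}\le\varepsilon$;*

(b) *with probability at least $1-\varepsilon$, every set $A$ of at least $8(k+\varepsilon N)$ vertices contains a vertex $j$ with*

$$\#\{i\in A\setminus\{j\}:\|\xi_i-\xi_j\|\le r+2\tau\}\ge k.$$

**Proof** The mass of $\pi_n$ is at least $1-k/n\ge1/2$. We can therefore choose $r$ satisfying both (a) and $\pi_n\{\|\xi-\xi'\|\le r\}\ge\varepsilon$. We prove (b) in four steps.

*Step 1: a kernel with bounded marginals.* Define a Borel function with values in $[0,1]$ by

$$w(x,y)=\mathbf 1_{\{\|x-y\|\le r\}}\,\mathbb P(0\sim1\mid\xi_0=x,\ \xi_1=y).$$

The measure $(n/k)w\,d(\nu\otimes\nu)$ is the distribution of $(\xi,\xi')$ under $\pi_n$, restricted to $\{\|\xi-\xi'\|\le r\}$. Its mass is at least $\varepsilon$, and by (4) both its marginals are at most $\nu$. Hence the set

$$\Gamma=\Big\{x:\int w(x,y)\,\nu(dy)\ge\frac{\varepsilon k}{2n}\Big\}$$

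has $\nu(\Gamma)\ge\varepsilon/2$. With $\tilde\nu=\nu(\cdot\mid\Gamma)$, we also have

$$\int w(x,y)\,\tilde\nu(dx)\le\frac{2k}{\varepsilon n}\qquad\text{for }\nu\text{-almost every }y. \tag{12}$$

*Step 2: moving the sample into $\Gamma$.* Write $F^\tau$ for the closed $\tau$-neighborhood of $F$. Strassen's theorem (Dudley, 2002, Theorem 11.6.2) states that, if $\nu(F)\le\tilde\nu(F^\tau)+\gamma$ for all closed $F$, then $\nu$ and $\tilde\nu$ have a coupling with $\mathbb P(\|\xi-\tilde\xi\|>\tau)\le\gamma$.

The hypothesis holds with $\gamma=2\delta/\varepsilon$. This is clear if $\nu(F)\le\delta$. Otherwise, by concentration, the complement of $F^\tau$ has $\nu$-measure at most $\delta$, so $\tilde\nu(F^\tau)\ge1-\gamma$.

Since (b) concerns only the $\xi_i$, we may work with i.i.d. pairs $(\xi_i,\tilde\xi_i)$ drawn from this coupling. Call $i$ *close* if $\|\xi_i-\tilde\xi_i\|\le\tau$. Put $b=\lceil\varepsilon N/k\rceil$ and $a=4kb$, so that

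$$4\varepsilon N\le a\le4(k+\varepsilon N).$$

We may assume $2a\le N$, since (b) is otherwise vacuous. For a set $I$ of indices, let

$$h_I(y)=\sum_{i\in I}w(\tilde\xi_i,y),\qquad H_I=\int\left(\frac{h_I}{4k}+\frac{h_I^2}{(4k)^2}\right)d\nu.$$

For $I_0=\{0,\dots,n\}$ and almost every $y$, the variable $h_{I_0}(y)$ is a sum of independent $[0,1]$-valued terms. By (12) its mean is at most $4k/\varepsilon$, so its second moment is at most $2(4k/\varepsilon)^2$. Thus $\mathbb EH_{I_0}\le3/\varepsilon^2$. Markov's inequality gives

$$\mathbb P(H_{I_0}>9/\varepsilon^3)\le\frac\varepsilon3,\qquad\mathbb P(\text{at least }a\text{ indices are not close})\le\frac{\gamma N}a\le\frac\varepsilon3. \tag{13}$$

*Step 3: covering most of the space $k$ times.* Call $I$ *spread* if it consists of $a$ close indices and $H_I\le9/\varepsilon^3$. Let $F_I$ be the set of $y$ lying within $r+2\tau$ of fewer than $k$ of the points $\xi_i$, $i\in I$. We claim that

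$$I\text{ spread}\ \Longrightarrow\ \nu(F_I)\le2\delta. \tag{14}$$

Partition $I$ uniformly at random into $4k$ blocks of size $b$. A block $B$ contains a given index with probability $1/(4k)$, and two given indices with probability at most $1/(4k)^2$. As $w^2\le w$, the mean of $\int h_B^2d\nu$ is at most $H_I$. Some partition therefore has $2k$ blocks with $\int h_B^2d\nu\le18/\varepsilon^3$.

For such a block, $\int h_Bd\nu\ge b\varepsilon k/(2n)\ge\varepsilon^2/2$, because each $\tilde\xi_i$ lies in $\Gamma$. By the Cauchy–Schwarz inequality,

$$\nu\{h_B>0\}\ge\frac{(\varepsilon^2/2)^2}{18/\varepsilon^3}=\frac{\varepsilon^7}{72}>\delta.$$

Each point of $\{h_B>0\}$ is within $r+\tau$ of some $\xi_i$ with $i\in B$. By concentration, the set of points farther than $r+2\tau$ from all these $\xi_i$ has measure at most $\delta$. A point of $F_I$ belongs to more than $k$ of the $2k$ exceptional sets so obtained. This proves (14).

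*Step 4: a union bound.* Fix disjoint index sets $I$ and $J$ of size $a$. Both $F_I$ and the event that $I$ is spread depend only on the pairs indexed by $I$. So the probability that $I$ is spread and $\xi_j\in F_I$ for all $j\in J$ is at most $(2\delta)^a$. There are at most $(eN/a)^{2a}\le\varepsilon^{-2a}$ choices of $(I,J)$. The probability that this happens for some choice is thus at most $(2\delta/\varepsilon^2)^a\le\varepsilon/3$.

Exclude this event and the two events in (13). A set $A$ with at least $2a$ elements then contains a set $I$ of $a$ close indices, which is spread because $H_I\le H_{I_0}$. Taking $J\subset A\setminus I$, we find $j\in J$ with $\xi_j\notin F_I$. This proves (b). ∎

We now show that edges join nearby values of $T$. Keep the assumptions of Lemma 2, with $\tau\le1$, and let $Q=\{(z,s):\|z\|\le1,\ 0\le s\le1\}$. Call $i$ *regular* if $T_i\in Q$, $|\,\|\xi_i\|-1|\le\tau$ and $\|P\xi_i\|\le\tau$. Expanding the square,

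$$\begin{aligned}c_{ij}={}&\|Z_i-Z_j\|^2+S_iS_j\|\xi_i-\xi_j\|^2+(S_i-S_j)(S_i\|\xi_i\|^2-S_j\|\xi_j\|^2)\\&+2\langle Z_i-Z_j,\ S_iP\xi_i-S_jP\xi_j\rangle.\end{aligned}$$

For regular $i$ and $j$, the third term is within $3\tau$ of $(S_i-S_j)^2$, and the last is at most $8\tau$ in absolute value. Hence

$$\big|\,c_{ij}-\|T_i-T_j\|^2-S_iS_j\|\xi_i-\xi_j\|^2\big|\le11\tau. \tag{15}$$

Put $u=\min(r,4)^2$. Regular vertices satisfy $\|\xi_i-\xi_j\|\le4$. For them, $\|\xi_i-\xi_j\|\le r+2\tau$ therefore implies $\|\xi_i-\xi_j\|^2\le u+16\tau$.

Given $0<h\le1$, partition $Q$ into $q\le\Lambda h^{-(d+2)}$ Borel cells, each of diameter at most $h$ in $z$ and at most $h^2$ in $s$. Fix a cell, let $\bar s$ be the supremum of $s$ on it, and set

$$t=\bar s^2u+2h^2+27\tau.$$

By (15), two regular vertices of this cell with $\|\xi_i-\xi_j\|\le r+2\tau$ satisfy $c_{ij}\le t$. On the event in (b), it follows from (3) that fewer than $8(k+\varepsilon N)$ regular vertices of the cell have $R_i>t$. Since $\bar s^2\le S_i^2+2h^2$ and $u\le16$, its other regular vertices satisfy

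$$R_i\le S_i^2u+34h^2+27\tau. \tag{16}$$

Call a vertex *good* if it is regular and satisfies (16). By exchangeability,

$$\mathbb P(0\text{ is not good})\le\mathbb P(T\notin Q)+\delta+\varepsilon+8q(k/n+\varepsilon).$$

If $i\sim j$ are both good and $\|\xi_i-\xi_j\|\ge r$, then (2), (15) and (16) give

$$\|T_i-T_j\|^2\le\big(\min(S_i,S_j)^2-S_iS_j\big)u+34h^2+38\tau\le34h^2+38\tau.$$

Mutuality is used here: since both endpoints constrain the edge, the coefficient of the unknown $u$ is nonpositive. Combining these bounds with (a) and symmetry,

$$\pi_n\big\{\|T-T'\|^2>34h^2+38\tau\big\}\le2\,\mathbb P(T\notin Q)+\Lambda h^{-(d+2)}\Big(\frac kn+\varepsilon\Big). \tag{17}$$

*Proof of (ii).* Here $T\in Q$, so $\|T-T'\|^2\le5$. By (11), it suffices to show that

$$\int\|T-T'\|^2d\pi_n\le38\tau+\Lambda(k/n+\varepsilon)^{2/(d+2)}.$$

Let $v=\Lambda(k/n+\varepsilon)$, with the constant of (17). The inequality is immediate if $\tau>1$, $k>n/2$ or $v>1$. Otherwise, (17) and (10) bound the integral by $38\tau+34\psi_{d+2}(v)$, as required.

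*Proof of (i).* If the conclusion fails, the risk stays away from zero along some subsequence $(n,D_n)$. We may assume that $D_n$ is constant or tends to infinity. Theorem 1 excludes the first case.

In the second case, fix $\eta>0$. Dividing $X$ and $T$ by a constant $\ell>0$ leaves $G$ unchanged. Choose $\ell$ such that $\mathbb P(T/\ell\notin Q)\le\eta$. Then choose $h$ and $\tau$ such that $\ell^2(34h^2+38\tau)\le\eta^2$, and finally $\varepsilon$ such that $\Lambda h^{-(d+2)}\varepsilon\le\eta$. The noise is eventually $(\tau,\varepsilon^7/100)$-concentrated, so (17) gives

$$\limsup\pi_n\{\|T-T'\|>\eta\}\le3\eta.$$

As $\eta$ is arbitrary, $\int(\varphi(T)-\varphi(T'))^2d\pi_n\to0$ for every bounded uniformly continuous $\varphi$. These functions are dense in $L_2$ of the law of $T$, which does not depend on $n$ or $D$. By (4), the convergence extends to $\varphi=g$. The other two terms of (11) tend to zero, because $\sigma^2\le\mathbb EY^2$ and $\mathbb P(M_0<k)\le k/n$. This is a contradiction. ∎

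### 5.5 Proof of Proposition 1

For $i\ne j$, the spherical cap bound $\mathbb P(\langle\xi_i,\xi_j\rangle\ge t)\le e^{-Dt^2/2}$ holds for $0\le t<1$ (Ball, 1997, Lemma 2.2). So the event $\Omega$ that $|\langle\xi_i,\xi_j\rangle|<1/6$ for all $i\ne j$ has probability at least $1-\beta$. On $\Omega$, for distinct $i,j,l$ with $S_j<S_l$,

$$c_{il}-c_{ij}>(S_l+S_j)(S_l-S_j-S_i/3)\ge0.$$

Every point therefore ranks the inner sphere first, then the middle one, then the outer one.

Within each sphere, the query ranks the sample by decreasing $\langle\xi_0,\xi_i\rangle$. On $\Omega$, an estimate as in (i) thus coincides with a random variable independent of $S_0$. Truncating it to $[0,1]$ does not increase the risk. Since $m(X)=Y$, the risk is at least $\mathbb V[Y]-\beta=2/9-\beta$.

For (ii), let $n_1$ and $n_2$ count the sample points on the inner and middle spheres, and work on $\Omega$.

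- If $k<n_1+n_2$, a query on the outer sphere belongs to no neighbor list. The estimate is $0$, whereas $m(X)=1$.
- If $k\ge n_1+n_2$, a query on the middle sphere has all $n_1$ inner points as mutual neighbors. The estimate is at least $n_1/n$, whereas $m(X)=0$.

Given $\mathcal D_n$, the query falls on the relevant sphere with probability $1/3$. The risk is therefore at least $\frac13\mathbb E[(n_1/n)^2]-\beta\ge1/27-\beta$. ∎

## References

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

T.M. Cover and P.E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

M. Deijfen, O. Häggström, and A.E. Holroyd. Percolation in invariant Poisson graphs with i.i.d. degrees. *Arkiv för Matematik*, 50:41–58, 2012.

R.M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

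A. Guyader and N. Hengartner. On the mutual nearest neighbors estimate in regression. *Journal of Machine Learning Research*, 14:2361–2376, 2013.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22(151):1–25, 2021.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

L. Györfi, V.G. Pestov, H. Walk, and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

P. Hall, J.S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67:427–444, 2005.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *The Annals of Statistics*, 49:2129–2150, 2021.

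A.E. Holroyd, R. Pemantle, Y. Peres, and O. Schramm. Poisson matching. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45:266–287, 2009.

B. Huang and T. Jebara. Loopy belief propagation for bipartite maximum weight $b$-matching. In *AISTATS*, 2007.

B. Landa, R.R. Coifman, and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science*, 3:388–413, 2021.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

K. Li, Y. Kluger, and B. Landa. Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise. arXiv:2507.18520, 2025.

K. Ozaki, M. Shimbo, M. Komachi, and Y. Matsumoto. Using the mutual $k$-nearest neighbor graphs for semi-supervised classification on natural language data. In *CoNLL*, 2011.

V.G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, 2025.

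M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11:2487–2531, 2010.

C.J. Stone. Consistent nonparametric regression. *The Annals of Statistics*, 5:595–645, 1977.
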